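# NEAR DEGENERACY AND THE AVERAGE COST OF AN INTERIOR POINT NEWTON-LIKE METHOD FOR NONNEGATIVE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Bellavia, Macconi and Morini for full rank nonnegative least squares problems has a parameter $s\in(1,2]$ and converges with order $s$ even to a degenerate solution. Its version with exact linear solves is analyzed on nearly degenerate problems. When only one complementarity margin $\mu$ is small, $O(\mu^{1-s})$ Newton steps are rejected, and the exponent is sharp. Fix a matrix whose columns are not mutually orthogonal and any positive starting point, and draw the right-hand side uniformly from a ball about the origin. The expected number of iterations needed for accuracy $\varepsilon$ is then at most $\log_2\log(1/\varepsilon)+O(1)$ for each $s<2$, but has exact order $\log(1/\varepsilon)$ for $s=2$.

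**Key words.** nonnegative least squares, near degeneracy, Interior Point methods, affine scaling, average-case complexity.

## 1. Introduction

Nonnegative signals are commonly recovered from noisy linear measurements by solving the Nonnegative Least Squares (NNLS) problem
$$\min_{x\ge0}\ q(x)=\tfrac12\|Ax-b\|^2. \tag{1.1}$$
Throughout, $A\in\mathbb R^{m\times n}$ has rank $n\ge2$, $x^*$ is the solution and $g^*=\nabla q(x^*)$. We call the numbers $x_i^*+g_i^*$ the *margins* and denote the two smallest by $\mu_1\le\mu_2$. The solution is degenerate when $\mu_1=0$. Exact measurements of a signal with zero entries give a degenerate problem, and slightly noisy ones give a nearly degenerate problem.

Affine scaling Newton methods for bound constraints go back to Coleman and Li [6]. Heinkenschloss, Ulbrich and Ulbrich [9] removed strict complementarity from their local theory by treating the $i$-th bound as active only when $x_i<g_i^s$, with $1<s\le2$; see also [10]. Bellavia, Macconi and Morini [2] made this iteration globally convergent for (1.1) by bending the projected Newton step towards a scaled Cauchy step whenever it gives too little decrease. They proved convergence of order $s$ for every $b$, used $s=2$ in their experiments, and found the iteration counts insensitive to degeneracy. A hybrid with the Barzilai–Borwein method of [8] was later developed in [1].

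These local results concern one problem at a time. We ask what the method costs when the data are *close* to degenerate data, and whether $s=2$ is still the best choice once such data are taken into account. For first order methods, dependence on the margin is studied under the name of active-set complexity [4, 11]. For example, the proximal gradient method identifies the active set of a strongly convex problem in a number of steps logarithmic in the margin [11]. We know of no such bound, upper or lower, and no average-case result, for the method of [2].

We show that a higher order at degenerate solutions is paid for by a longer slow phase next to them. If $\mu_2$ is bounded away from zero, the number of rejected Newton steps is $O(\mu_1^{1-s})$. This order is attained for every $A$ whose columns are not mutually orthogonal, however well conditioned.

For $s=2$ the slow phase occurs from every fixed starting point. Suppose noise of size $\delta$ is added to consistent data and makes the unconstrained solution infeasible. If the signal has exactly one zero entry, and the corresponding column is not orthogonal to all the others, the number of rejections has order $1/\delta$ on a set of noise levels of logarithmic density one. For a nonzero signal with any number of zero entries, and a generic matrix and noise direction, it exceeds $\delta^{-a}$, for any $a<1/2$, on a set of positive lower logarithmic density.

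The value $s=2$ is therefore critical for random data. The expected number of rejections is finite for $s<2$. For $s=2$ and nonorthogonal columns it is infinite, and the expected cost is that of a linearly convergent method, although every run converges quadratically.

Two ingredients of the mechanism are classical: a projected Newton step need not decrease the objective [3], and the Frank–Wolfe method approaches a face at the rate $1/k$ [5]. Here the rule of [9] makes the projected Newton step aim at the same wrong point at each iteration, and the bending rule turns this into a zigzag of Frank–Wolfe type.

All results are for exact arithmetic, exact linear solves and no termination test. We do not track the dependence of constants on $A$, and we report no experiments. Section 2 describes the method, Sections 3 and 4 give the upper and lower bounds, and Section 5 treats random data and a simple remedy.

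## 2. The method and its basic properties

In Subsection 2.1 we state the algorithm. In Subsection 2.2 we collect estimates that do not require strict complementarity.

### 2.1. The Algorithm

Let $H=A^TA$ and $u=A^+b$, so that $g(x)=\nabla q(x)=H(x-u)$. For $x>0$, define diagonal matrices $D$ and $\Theta$ by
$$d_i=\begin{cases}x_i&\text{if } g_i\ge0,\\ 1&\text{otherwise,}\end{cases}\qquad
\Theta_i=\begin{cases}g_i/x_i&\text{if } g_i>0\text{ and }(g_i<x_i^s\text{ or }x_i<g_i^s),\\ 0&\text{otherwise.}\end{cases}$$
Thus $\Theta$ is the positive semidefinite matrix $D^{-1}E$ of [2]. We say that $i$ is *detected* if $g_i>0$ and $x_i<g_i^s$. For an undetected index, $\Theta_i\le x_i^{s-1}$. Put
$$M=H+\Theta,\qquad \psi(p)=g^Tp+\tfrac12\|p\|_M^2=q(x+p)-q(x)+\tfrac12p^T\Theta p,$$
where $\|p\|_M^2=p^TMp$, and let $P$ be the projection onto $\mathbb R^n_+$.

THE ALGORITHM OF [2]

Given $x_0>0$ and $\beta,\theta,\sigma\in(0,1)$, perform the following at $x=x_k$, for $k=0,1,\dots$

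1. Set $p^N=-M^{-1}g$, $\ p^P=P(x+p^N)-x$, $\ \alpha=\max\{\sigma,1-\|p^P\|\}$ and $\hat p=\alpha p^P$.
2. Let $\tau_1=g^TDg/\|Dg\|_M^2$. Take $\tau=\tau_1$ if $x-\tau_1Dg>0$, and $\tau=\theta\min\{x_i/(Dg)_i:g_i>0\}$ otherwise. Set $p^C=-\tau Dg$ and $\Delta=-\psi(p^C)$.
3. If $\psi(\hat p)\le-\beta\Delta$, take $\lambda=1$. Otherwise take the $\lambda\in(0,1)$ for which $\psi((1-\lambda)p^C+\lambda\hat p)=-\beta\Delta$.
4. Set $x_{k+1}=x+(1-\lambda)p^C+\lambda\hat p$.

If $x^*$ is reached, the sequence stays there. The Newton step is *rejected* if $\lambda<1$, and $R$ denotes the total number of rejections. We also put
$$G(x)=q(x)-q(x^*)=(g^*)^Tx+\tfrac12\|x-x^*\|_H^2,\qquad N_\varepsilon=\min\{k:G_k\le\varepsilon\},\tag{2.1}$$
where $G_k=G(x_k)$. All these quantities depend on $b$ only through $u$.

When the iteration index is dropped, a prime marks the next iterate. The positive constants $c,C$ may change from line to line. They depend only on $A,s,\beta,\theta,\sigma$ and on upper bounds for $\|x_0\|$ and $\|u\|$. The same holds for constants implied by $O(\cdot)$ and by $\asymp$, which denotes two-sided bounds. Since $q$ decreases, iterates, gradients and margins are bounded by $C$. We shall use
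$$\|p\|_M^2\asymp\sum_i(1+\Theta_i)p_i^2,\qquad \|M^{-1}p\|\le C\|(I+\Theta)^{-1}p\|.\tag{2.2}$$
The second estimate follows from $M^{-1}(I+\Theta)=I+M^{-1}(I-H)$.

### 2.2. The Cauchy step and the acceptance test

The first lemma is the usual Cauchy decrease estimate, as in the proof of [2, Theorem 2.2].

LEMMA 2.1. *We have $\tau\le\tau_1$ and*
$$c\,g^TDg\le\Delta\le\tau g^TDg,\qquad \|p^C\|_M^2\le2\Delta,\qquad q(x)-q(x')\ge\beta\Delta.$$

*Proof.* The matrix $D^{1/2}MD^{1/2}$ is bounded, so $\tau_1\ge c$. The other value of $\tau$ is $\theta/\max_i g_i\ge c$, and it is used only when it is below $\tau_1$. Hence $\Delta\ge\frac12\tau g^TDg\ge\frac12\|p^C\|_M^2$. The rest follows from the definition of $\psi$ and Step 3. □

Next we bound $g^TDg$ from below. Inequalities of this kind are known for the substitution of squared variables [12].

LEMMA 2.2. *Let $S$ be a nonempty index set, and let $x^\circ$ minimize $q$ over the nonnegative vectors that agree with $x$ outside $S$. Put $Y=q(x)-q(x^\circ)$, $\mu=\min_{i\in S}(x_i^\circ+g_i(x^\circ))$ and $\chi_i=g_i\min\{x_i,g_i\}$. Then*
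$$Y\asymp\sum_{i\in S}\chi_i,\qquad g^TDg\ge c(\mu+\sqrt Y)Y.$$

*Proof.* For fixed $a>0$ we have $\max_{t\le x_i}(g_it-at^2/2)\asymp\chi_i$. Taking for $a$ the extreme eigenvalues of $H$ gives the first claim.

Choose $i\in S$ with $\chi_i\ge cY$. If $g_i<0$, then $d_ig_i^2=\chi_i$, which suffices. Otherwise $d_ig_i^2=\chi_i\max\{x_i,g_i\}$. This maximum is at least $\sqrt{\chi_i}\ge c\sqrt Y$. It is also at least $\mu-C\sqrt Y$, because $\|x-x^\circ\|\le C\sqrt Y$. □

With $S=\{1,\dots,n\}$ the two lemmas give
$$G_{k+1}\le G_k-c(\mu_1+\sqrt{G_k})G_k,\qquad\text{and hence}\qquad G_k\le C/k^2.\tag{2.3}$$

LEMMA 2.3. *There is $c_0>0$ such that the Newton step is accepted whenever $\|p^N\|\le c_0$ and $\|p^P-p^N\|\le c_0\|p^N\|$.*

*Proof.* Let $e=p^P-p^N$, the negative part of $x+p^N$. If $\Theta_i>0$, the Newton equation reads $\Theta_i(x+p^N)_i=-(Hp^N)_i$. Thus $e^T\Theta e\le\|e\|\|Hp^N\|$, and $\|e\|_M^2\le Cc_0\|p^N\|_M^2$. Since $1-\alpha\le c_0$, for small $c_0$ we get $\|\hat p-p^N\|_M^2\le(1-\beta)\|p^N\|_M^2$. As $p^N$ minimizes $\psi$,
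$$\psi(\hat p)=\tfrac12\|\hat p-p^N\|_M^2-\tfrac12\|p^N\|_M^2\le\beta\psi(p^N)\le-\beta\Delta.\qquad\square$$

## 3. Upper bounds on the number of iterations

In this section $\mu_1>0$. We first locate the start of the final, quadratic phase.

LEMMA 3.1. *There is $c_1>0$ with the following property. If $K$ is the first index with $G_K\le c_1\mu_1^{1+s}$, then $R\le K$ and*
$$N_\varepsilon\le K+\log_2\log(1/\varepsilon)+C,\qquad 0<\varepsilon\le1/3.$$

*Proof.* Let $k\ge K$ and $r=\|x-x^*\|$, so that $r\le C\sqrt{c_1}\,\mu_1$. Take $c_1$ small. If $g_i^*>0$, then $g_i\ge\mu_1/2$, while (2.1) gives $x_i\le c_1\mu_1^s$. So $i$ is detected and $1/\Theta_i\le2r/\mu_1$. If $x_i^*>0$, then $\Theta_i\le Cr/\mu_1$. Now
$$M(x+p^N-x^*)=\Theta(x-x^*)-g^*.$$
The $i$-th entry on the right is $g_i-g_i^*=O(r)$ in the first case and $O(r^2/\mu_1)$ in the second. By (2.2),
$$\|p^P-p^N\|\le\|x+p^N-x^*\|\le Cr^2/\mu_1.$$
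Lemma 2.3 shows that the step is accepted, and $1-\alpha\le Cr$ gives $r'\le Cr^2/\mu_1$. For small $c_1$ it follows that $G_{K+l}\le Cr_{K+l}\le C2^{-2^l}$. □

Inequality (2.3) alone gives $K\le C\mu_1^{-1}\log(2+1/\mu_1)$, whatever $s$ is. To do better we must use the contribution of rejected Newton steps, which becomes visible over two iterations.

LEMMA 3.2. *There is $c_2>0$ such that $G_k\le c_2\mu_2^3$ implies*
$$G_k-G_{k+2}\ge c\mu_2\,\frac{G_k^2}{G_k+\mu_1^2}.$$

*Proof.* Let $j$ have margin $\mu_1$. Split the set $S$ of remaining indices into $F$, where $x_i^*>0$, and $B$, where $g_i^*>0$. Define $v$ by $v_j=1$, $v_B=0$, $(Hv)_F=0$. Put $h=v^THv=(Hv)_j$ and $\zeta=x_j-x_j^*$.

For small $c_2$, all indices in $B$ are detected and satisfy $1/\Theta_i\le Cc_2$, by (2.1). Moreover the point of Lemma 2.2 is $x^\circ=x^*+\zeta v$, and its margins on $S$ are at least $\mu_2/2$. Thus
$$G=\varphi(\zeta)+Y,\qquad\varphi(\zeta)=g_j^*\zeta+\tfrac12h\zeta^2,\qquad g_j^*\zeta\ge0.$$
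The same holds at $x'$. Put $\Omega=G+\mu_1^2$ and suppose that
$$G_k-G_{k+2}<\eta^2\mu_2G^2/\Omega.\tag{3.1}$$
We derive a contradiction for a small constant $\eta$. Lemmas 2.1 and 2.2 give
$$Y+Y'+\Delta\le C\eta^2G^2/\Omega\le C\eta^2G.\tag{3.2}$$
Hence $\varphi(\zeta)\asymp G$ and $(g_j^*+h\zeta)^2\ge cG$. Since $g_j=g_j^*+h\zeta+O(\sqrt Y)$, we obtain
$$g_j=(g_j^*+h\zeta)(1+O(\eta)),\qquad g_j/\zeta\ge c,\qquad g_j\zeta\asymp G,\qquad g_j^2\le C\Omega.$$

Let $g_S$ be $g$ with its $j$-th entry replaced by zero. We have $g_i^2\le CY$ on $F$, and $g_i^2/(1+\Theta_i)\le\chi_i\le CY$ on $B$. As $|\hat p_i|\le|p_i^N|$, (2.2) yields
$$\|g_S\|_{M^{-1}}^2\le CY,\qquad\|\hat p\|_M^2\le C\|g\|_{M^{-1}}^2\le C\Omega.\tag{3.3}$$

We claim that
$$\hat p_j=-t\zeta,\quad c\le t\le\tfrac32,\qquad p_j^C=-t^C\zeta,\quad0\le t^C\le1.\tag{3.4}$$
If $\zeta<0$, then $g_j<0$ and $\Theta_j=0$. If $\zeta>0$, then $x_j\ge\zeta$. In both cases $\Theta_j\le g_j/\zeta$, so $m_j=(M^{-1})_{jj}$ satisfies $m_j\ge c\zeta/g_j$ and $m_jg_j^2\ge cG$. Consequently
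$$p_j^N=-m_jg_j+O(\sqrt{m_jY})=-m_jg_j(1+O(\eta)).$$
Since $p_j^P=\max\{p_j^N,-x_j\}$, this gives $t\ge c$. Also $t^C\ge0$, because $g_j\zeta>0$.

If $x_j^*=0$, the upper bounds in (3.4) follow from feasibility. Otherwise $g_j^*=0$ and $\zeta^2\asymp G$, so $t^C=O(\eta)$ by (3.2). Writing any $p$ with $p_j=1$ as $v+e$, we also have
$$\frac1{m_j}=\min_{p_j=1}\|p\|_M^2\ge h+\min_e\sum_{i\in B}\big(2(Hv)_ie_i+\Theta_ie_i^2\big)\ge h-Cc_2.$$
Thus $t\le m_jh(1+O(\eta))\le3/2$, which proves (3.4).

By (3.2)–(3.4), $g^T\hat p\le-cG$ and $|(p^C)^TM\hat p|\le C\eta G$. Therefore
$$\psi((1-\lambda)p^C+\lambda\hat p)\le-(1-\lambda)\Delta-c\lambda G+C\lambda^2\Omega.$$
If $\lambda\le1-\beta$, the left side equals $-\beta\Delta$, which forces $\lambda\ge cG/\Omega$. This bound is trivial if $\lambda>1-\beta$. By (3.4), $|\zeta'|\le(1-c\lambda)|\zeta|$, and so
$$G_k-G_{k+1}\ge c\lambda\varphi(\zeta)-Y'\ge(c-C\eta^2)G^2/\Omega.$$
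This contradicts (3.1) for small $\eta$. □

THEOREM 3.1. *If $\mu_1>0$, then*
$$R\le K\le C\min\big\{\mu_2^{-3/2}\mu_1^{1-s},\ \ \mu_1^{-1}\log(2+1/\mu_2)\big\}.$$

*Proof.* By (2.3), Lemma 3.2 applies after $C\mu_2^{-3/2}$ iterations. From then on, two iterations multiply $G$ by at most $1-c\mu_2$ while $G\ge\mu_1^2$, and increase $1/G$ by at least $c\mu_2/\mu_1^2$ afterwards. Any level $\Gamma>0$ is thus reached within
$$C\Big(\mu_2^{-3/2}+\mu_2^{-1}\log(2+1/\mu_1)+\frac{\mu_1^2}{\mu_2\Gamma}\Big)\tag{3.5}$$
iterations. The choice $\Gamma=c_1\mu_1^{1+s}$ gives the first bound.

If $\mu_1\ge\mu_2^2$, the second bound follows from (2.3). Otherwise take $\Gamma=\mu_1^3/\mu_2$, for which (3.5) is at most $C/\mu_1$. It remains to reduce $G$ by a factor of at most $C/\mu_2$. By (2.3) this takes at most $C\mu_1^{-1}\log(2+1/\mu_2)$ iterations. □

## 4. Perturbations of a degenerate problem

Subsection 4.1 introduces a family of noisy problems. Subsection 4.2 exhibits a region from which the method is slow, and Subsection 4.3 shows that for $s=2$ this region is entered from any starting point.

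### 4.1. The perturbed problems

Fix $x^\dagger\ge0$ with nonempty support $F$ and nonempty zero set $Z$. Consider
$$u=x^\dagger+\delta w,\qquad\delta\downarrow0,$$
which corresponds to $b=Ax^\dagger+\delta e$ with $w=A^+e$. Constants may now depend on $x^\dagger$ and $w$, but never on $\delta$.

Let $J=\{i\in Z:w_i<0\}$, and put $\nu_i=-w_i$ on $J$ and $\nu_i=0$ elsewhere. For small $\delta$, the projected unconstrained solution is $\bar x=P(u)=u+\delta\nu$. We use the coordinates
$$x=\bar x+\delta y,\qquad g=\delta\gamma,\qquad\gamma=H(\nu+y).$$
Up to a constant, $q=\delta^2f(y)$ with $f(y)=\frac12\|\nu+y\|_H^2$. Let $\tilde y$ minimize $f$ subject to $y_Z\ge0$, and let $\tilde\gamma=\nabla f(\tilde y)$. Throughout the section we assume:

**(A1)** $w_i\ne0$ for all $i\in Z$, $\ J\neq\emptyset$, and $(H\nu)_F\ne0$.

**(A2)** $\tilde y_i+\tilde\gamma_i>0$ for all $i\in Z$.

The set $B=\{i\in Z:\tilde\gamma_i>0\}$ is nonempty, because $\nu+\tilde y\ne0$. If $Z=\{j\}$, the assumptions therefore say only that $w_j<0$ and that column $j$ of $A$ is not orthogonal to all the others.

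In general they hold for almost every pair $(H,w)$ with $J\ne\emptyset$. This is clear for (A1). For (A2), put $Q=H^{-1}$, so that $\tilde\gamma_B=Q_{BB}^{-1}\nu_B\ne0$. Failure requires $Q_{iB}Q_{BB}^{-1}\nu_B=\nu_i$ for some $i\in Z\setminus B$. For each of the finitely many choices of $B$ and $i$, this is a nontrivial affine equation in $Q_{iB}$.

### 4.2. The slow phase

As long as no index is detected, the projected Newton step aims at $\bar x$, which the iterates improve upon at once. The components in $J$ then shrink essentially by the factors $1-\lambda_k$, and we show that these factors are close to one.

LEMMA 4.1. *There is $\eta>0$ such that the following holds for all small $\delta$. Let $x_0=\bar x+\delta y_0>0$ and $z=\min_{j\in J}(y_0)_j$. Assume one of:*

*(I) $|Z|=1$, $\ \|y_0\|\le\eta$, $\ z\ge\delta^{s-1}/\eta$, and $T=\lfloor\eta\delta^{1-s}\rfloor$;*

*(II) $s=2$, $\ \|y_0\|\le\eta\sqrt\delta$, $\ z\ge\delta/\eta$, and $T=\lfloor\eta z/\delta\rfloor$.*

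*Then the first $T$ Newton steps are rejected, and $(x_k)_i\ge\delta^s$ for $i\in Z$ and $k\le T$.*

*Proof.* Put $\omega=\delta^{s-1}$. Let $\xi=\omega$ in case (I) and $\xi=\sqrt\delta$ in case (II). Then $\delta\le\omega\le\xi$ and $T\le1/\xi$. The constants below do not depend on $\eta$ once it is small. We fix $\eta$ after them, and take $\delta$ small last.

Since $f$ decreases, $y_k$ and $\gamma_k$ are bounded. Fix $L\ge1$ with $\|\gamma_k\|^s\le L$. Writing $t_\pm=\max\{\pm t,0\}$, define
$$\rho^2=\sum_{i\in F}\gamma_i^2+\sum_{i\in Z}(\gamma_i)_-^2,\qquad W^2=\sum_{i\in Z}x_i(\gamma_i)_+^2,\qquad\bar\Delta=\Delta/\delta^2.$$
Let $y^C$ and $\hat y$ be the coordinates of $x+p^C$ and $x+\hat p$, so that $y'=(1-\lambda)y^C+\lambda\hat y$. We have $\gamma^TD\gamma\asymp\rho^2+W^2$ and $\|D\gamma\|\ge c\rho$. By Lemma 2.1,
$$\rho^2+W^2+\|y^C-y\|^2\le C\bar\Delta\le C(f(y)-f(y')).\tag{4.1}$$

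We prove by induction that, for a suitable $C_1\ge1$, the iterates of index at most $T$ satisfy
$$x_i\ge L\delta^s\ \ (i\in Z),\qquad y_i\ge-2\eta\sqrt\delta\ \ (i\in Z),\qquad W\le C_1\rho.\tag{4.2}$$
This holds at $x_0$, since $W_0\le C\sqrt\delta$ and, by (A1), $\rho_0\ge c$. Assume it up to an index $k<T$. The last inequality in (4.2) gives $\tau\le C(1+C_1^2)$ at these iterations.

*Step 1: rejection.* By (4.2) no index is detected, so $\|\Theta\|\le C\omega$. The identity
$$x+p^N=u+M^{-1}\Theta(x-u)\tag{4.3}$$
shows that $P(x+p^N)=\bar x+O(\delta\omega)$ and that this point vanishes on $J$. Since $1-\alpha\le C\delta$,
$$\|\hat y\|\le C\omega,\qquad0\le\hat y_j\le C\delta y_j\quad(j\in J).$$
For the Cauchy point,
$$y_j^C\ge(1-C\tau\delta)y_j\quad(j\in J),\qquad y_i^C\ge y_i-C\tau\delta\quad(i\in Z\setminus J).\tag{4.4}$$

By (4.1), $f(y')\le f(y_1)\le f(0)+C\eta-c\rho_0^2\le f(0)-c$. Thus $\|y'\|\ge c$, and therefore $1-\lambda\ge c$. In particular the Newton step is rejected. From $\gamma_F'=(1-\lambda)\nabla_Ff(y^C)+\lambda((H\nu)_F+O(\omega))$ and (A1) we also get
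$$\lambda+\|y'-y\|\le C(\rho'+\bar\Delta^{1/2}).\tag{4.5}$$

*Step 2: the last two inequalities in (4.2).* Convexity of $\psi$ and Step 3 of the algorithm give
$$0<(1-\beta)\bar\Delta\le\lambda\big(\gamma'+\Theta(y'-y)\big)^T(\hat y-y^C).\tag{4.6}$$
In $(\gamma')^T(\hat y-y^C)$, the indices in $F$ and those with $\gamma_i'\le0$ contribute at most $C\rho'$. The other indices in $J$ contribute nonpositive terms, since $\hat y_j\le y_j^C$. Indices in $Z\setminus J$ occur only in case (II). For them $\hat y_i-y_i^C\le4\eta\sqrt\delta$ and $x_i'\asymp\delta$, so the remaining terms sum to at most $C\eta W'$. With (4.5) this gives
$$\bar\Delta\le C(\rho'+\bar\Delta^{1/2})(\rho'+\eta W'+\omega\bar\Delta^{1/2}),$$
whence $\bar\Delta^{1/2}\le C(\rho'+\eta W')$.

If $i\in Z$ and $\gamma_i>0$, then $x_i'\le Cx_i$. Hence
$$W'\le CW+C\sqrt\delta\,\|y'-y\|\le C(\bar\Delta^{1/2}+\rho')\le C\rho'+C\eta W'.$$
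These constants do not involve $C_1$, which has only affected how small $\delta$ must be. We may therefore fix $C_1$ so that $W'\le C_1\rho'$. From now on $\tau\le C$ and $\bar\Delta\le C\rho^2$, and (4.5) gives
$$\lambda\le C(\rho+\rho').\tag{4.7}$$

For $i\in Z\setminus J$, the negative part of $y_i$ grows by at most $C\delta$ per iteration, by (4.4). In case (II) we have $\delta T\le\eta^2\sqrt\delta$, so the second inequality in (4.2) holds at $k+1$. It is trivial for $i\in J$.

*Step 3: localization.* Since $\hat y-y'=(1-\lambda)(\hat y-y^C)$, (4.6) implies
$$\gamma_l^Ty_l\le C\omega,\qquad1\le l\le k+1.\tag{4.8}$$
Write
$$f(y)-f(\tilde y)=\ell+v^2,\qquad\ell=\tilde\gamma^Ty,\qquad v=\|y-\tilde y\|_H/\sqrt2.$$
Then $\ell\ge-C\xi$ and $\rho\le Cv$. Convexity, (4.8) and $\tilde y_Z\ge0$ give $\ell+v^2\le\gamma^T(y-\tilde y)\le C(\xi+\rho)$. Since $\sum_l\rho_l^2\le C$ by (4.1), and $f$ decreases, we find
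$$v_l^2\le C(\xi+l^{-1/2}).$$
Choose a large constant $k_1$. For $l\ge k_1$, within the range of the induction, $v_l$ and $\lambda_l$ are then as small as we wish. By (A2), these iterates have $\gamma_i\ge c$ on $B$ and $y_i\ge c$ on $Z\setminus B$.

Each term of $\gamma^Ty$ is now at least $-C(\rho+\xi)$. By (4.8), each is also at most $C(\rho+\xi)$. Thus $|y_i|\le C(\rho+\xi)$ on $B$ and $|\gamma_i|\le C(\rho+\xi)$ off $B$. The linear map $e\mapsto(e_B,(He)_{B^c})$ is invertible, so
$$v\le C(\rho+\xi).\tag{4.9}$$

*Step 4: the size of the weights.* From index $k_1$ on,
$$\ell'=(1-\lambda)\Big(\ell-\tau\sum_{i\in B}\tilde\gamma_ix_i\gamma_i\Big)+\lambda\tilde\gamma^T\hat y.$$
The sum is nonnegative. It is at most $C\delta\ell$ in case (I) and at most $C\xi^2$ in case (II). With $\bar\ell=|\ell|+\xi$, it follows that
$$\ell'\le(1-\lambda)\ell+C\lambda\xi,\qquad\ell-\ell'\le C(\lambda+\xi)\bar\ell.$$
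Put $\Pi_l=\prod_{k_1\le i<l}(1-\lambda_i)$ and $\ell_*=|\ell_{k_1}|$. The first inequality gives $\bar\ell_l\le\ell_*\Pi_l+C\xi$. The second, with (4.1), (4.7) and (4.9), gives
$$(v')^2\le v^2-c\rho^2+\ell-\ell'\le(1-c)v^2+C\bar\ell(v+v')+C\bar\ell^{\,2}.$$
Hence $v'\le\vartheta v+C\bar\ell$, with a constant $\vartheta\in(0,1)$ independent of $k_1$.

Take $k_1$ so large that $1-\lambda_l\ge\sqrt\vartheta$ for $l\ge k_1$. Summing the recursion and using (4.7), we obtain
$$\lambda_l\le C(\vartheta^{\,l-k_1}+\xi+\ell_*\Pi_l),\qquad\text{and so}\qquad
\frac1{\Pi_{l+1}}\le\frac{1+C(\vartheta^{\,l-k_1}+\xi)}{\Pi_l}+C\ell_*.$$
As $\xi T\le1$, this yields $1/\Pi_l\le C(1+\ell_*T)$ for $k_1\le l\le k+1$.

*Step 5: the first inequality in (4.2).* It is clear for $i\in Z\setminus J$, where $x_i\asymp\delta$. For $j\in J$ we have $y_j'\ge(1-\lambda)(1-C\delta)y_j$, with $1-\lambda\ge c$ and $\delta T\le1$. So $(y_l)_j\ge cz$ up to index $k_1$, and $(y_l)_j\ge c\Pi_l(y_{k_1})_j$ afterwards. In case (I), $\ell_*=\tilde\gamma_j(y_{k_1})_j$, and in case (II), $\ell_*\le C$. Consequently
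$$\frac1{(y_{k+1})_j}\le C\Big(\frac1z+T\Big)\ \text{ in case (I)},\qquad\frac1{(y_{k+1})_j}\le\frac{CT}z\ \text{ in case (II)}.$$
Both bounds are at most $C\eta/\omega$. For small $\eta$ we get $(x_{k+1})_j\ge L\delta^s$, which completes the induction. □

### 4.3. Arbitrary starting points

For $s=2$, the factor $\alpha$ keeps the distance to the boundary comparable to the distance to $\bar x$, up to logarithms. This steers the iterates into the region of Lemma 4.1.

LEMMA 4.2. *Let $s=2$ and fix $x_0>0$. There is $\Lambda>0$ with the following property. Define $\kappa=\kappa(\delta)\in[1,2)$ by $\kappa\log(1/\delta)\in\{2^l\Lambda:l\in\mathbb Z\}$. If $\delta\to0$ with $\kappa$ in a compact subset of $(1,2)$, then for some $k=k(\delta)$,*
$$\|x_k-\bar x\|=\delta^{\kappa+o(1)},\qquad\min_{j\in J}(x_k)_j=\delta^{\kappa+o(1)}.$$

*Proof.* Constants may now depend on $x_0$. We first show that, for fixed $k$, the iterate $x_k$ has a strictly positive limit as $\delta\downarrow0$. Its entries are bounded semialgebraic functions of $\delta$. Such functions are monotone on some interval $(0,\delta_0)$ [7, Chapter 3], so the limit exists.

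Suppose the limit of $x=x_k$ is positive. With constants depending on $k$, the matrix $M$ is bounded, and $\Delta\ge c$ because $u_J<0$. Since $\psi$ differs by at least $(1-\beta)\Delta$ between $p^C$ and a bent step, we have $\lambda\ge c$. Also $x_i+\hat p_i\ge\max\{(1-\alpha)x_i,\ x_i-\|p^P\|\}\ge c$. Thus $x'\ge\lambda(x+\hat p)$ has a positive limit too.

Put $r=\|x-\bar x\|$ and $\pi=\min_{i\in Z}x_i$, so that $\pi\le\min_{j\in J}x_j\le r$. Suppose $L_1\delta\le r\le r_*$, with $L_1$ large and $r_*$ small. Undetected indices have $\Theta_i\le Cr$. Detected indices lie in $Z$ and satisfy $|x_i-u_i|\le C(r^2+\delta)$. By (4.3) and (2.2),
$$\|x+p^N-u\|\le C(r^2+\delta),$$
and $\delta$ can be omitted if no index is detected. It follows that $\|p^N\|$ and $\|p^P\|$ lie in $[r/2,2r]$, and that $\|p^P-p^N\|\le C(r^2+\delta)$. By Lemma 2.3 the step is accepted, and
$$r'\le\|x+p^N-u\|+2r^2\le r/2,\qquad\pi'\ge r\pi/2.\tag{4.10}$$

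Since $\|x^*-\bar x\|\le C\delta$, (2.3) provides a fixed $k_0$ with $r_{k_0}\le r_*$ for small $\delta$. Let $k_*$ be the first index $k\ge k_0$ with $r_k<L_1\delta$. It is finite by (4.10), and $k_*\to\infty$ as $\delta\to0$ by the first part of the proof. We claim that
$$r_{k+1}\le C_2r_k^2\quad(k_0\le k<k_*),\qquad r_k\le C^{k+1}\pi_k\quad(k_0\le k\le k_*),\tag{4.11}$$
where $C_2$ is independent of $r_*$, so that we may assume $C_2r_*\le1/2$.

Suppose the first inequality holds before index $k$. Then (4.10) gives the second at $k$. Moreover, repeated squaring and the definition of $k_*$ give $k=O(\log\log(1/\delta))$, so $\pi_k\ge r_k(\log(1/\delta))^{-C}$. Let $k<k_*$. If $r_k\ge\sqrt\delta$, the first inequality at $k$ follows directly from (4.10). Otherwise $\pi_k\ge\|g_k\|^2$ for small $\delta$, so no index is detected and it follows again. This proves (4.11).

Put $a_k=\log(1/r_k)$. From (4.10), (4.11) and $r_{k+1}\ge\pi_{k+1}$ we get $a_{k+1}=2a_k+O(k+1)$. Therefore
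$$|2^{-k}a_k-2^{-l}a_l|\le C(l+1)2^{-l},\qquad k_0\le l\le k\le k_*.$$
Each $a_l$ converges as $\delta\downarrow0$. Hence $\Lambda=\lim_{l\to\infty}\lim_{\delta\downarrow0}2^{-l}a_l$ exists, and $\Lambda\ge2^{-k_0}\log2$ by (4.11). Furthermore $a_k=(1+o(1))2^k\Lambda$ for $k=k_*-1$ and $k=k_*$.

Since $a_{k_*-1}\le\log(1/(L_1\delta))<a_{k_*}$, the ratio $2^{k_*}\Lambda/\log(1/\delta)$ lies in $[1-o(1),2+o(1)]$. It is $\kappa$ times a power of two, so it equals $\kappa$. Thus $r_{k_*}=\delta^{\kappa+o(1)}$, and $\pi_{k_*}=\delta^{\kappa+o(1)}$ by (4.11). □

The *lower logarithmic density* of a set $\mathcal E\subset(0,1)$ is
$$\liminf_{t\downarrow0}\frac1{\log(1/t)}\int_{\mathcal E\cap(t,1)}\frac{d\delta}\delta.$$

THEOREM 4.1. *Let $u=x^\dagger+\delta w$ satisfy (A1) and (A2).*

*i) Let $|Z|=1$ and $s\in(1,2]$. For all small $\delta$ we have $\mu_1\asymp\delta$ and $R\le C\delta^{1-s}$. Moreover $R\ge c\delta^{1-s}$ on a nonempty open set of starting points, which depends on $\delta$.*

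*ii) Let $|Z|=1$ and $s=2$, and fix any $x_0>0$. For all $\delta$ in a set of lower logarithmic density one, $R\ge c/\delta$, and $N_\varepsilon\ge c/\delta$ whenever $\varepsilon\le c\delta^3$.*

*iii) Let $|Z|$ be arbitrary and $s=2$. Fix any $x_0>0$ and $0<a<1/2$. Then $R\ge\delta^{-a}$ on a set of lower logarithmic density at least $(1-2a)/3$.*

*Proof.* If $Z=\{j\}$, then $x^*=\bar x+\delta\tilde y$ for small $\delta$. So $\mu_1=g_j^*=\delta\tilde\gamma_j$ and $\mu_2\ge c$. Part i) follows from Theorem 3.1 and case (I) of Lemma 4.1.

For $1<\kappa_1<\kappa_2<2$, the condition $\kappa(\delta)\in[\kappa_1,\kappa_2]$ means that $\log(1/\delta)\in\bigcup_l2^l\Lambda[1/\kappa_2,1/\kappa_1]$. These $\delta$ form a set of lower logarithmic density $\kappa_2/\kappa_1-1$. For small $\delta$ in this set, apply Lemma 4.1 from the iterate provided by Lemma 4.2, where $\|y\|$ and $z$ are both $\delta^{\kappa-1+o(1)}$.

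In ii), case (I) applies. It gives $\lfloor\eta/\delta\rfloor$ rejections, during which $G\ge g_j^*x_j\ge\tilde\gamma_j\delta^3$. Now let $\kappa_1\downarrow1$ and $\kappa_2\uparrow2$.

In iii), take $3/2<\kappa_1<\kappa_2<2-a$. Case (II) applies and gives $T=\delta^{\kappa-2+o(1)}\ge\delta^{-a}$. Now let $\kappa_1\downarrow3/2$ and $\kappa_2\uparrow2-a$. □

For example, ii) covers $H=\begin{pmatrix}1&h\\h&1\end{pmatrix}$ with any $0<|h|<1$, $u=(1,-\delta)^T$, and the starting point and parameters used in [2]. The condition number can thus be arbitrarily close to one. We do not know whether the exponent $1/2$ in iii) is optimal. Note also that the slow phase takes place at $G=O(\delta^2)$, so a coarser termination tolerance hides it.

## 5. Average behaviour

For random data, a margin of size $\delta$ occurs with probability of order $\delta$. The cost $\delta^{1-s}$ is integrable at zero exactly when $s<2$, which leads to our main result.

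THEOREM 5.1. *Fix $A$, $x_0>0$ and $\beta,\theta,\sigma\in(0,1)$. Let $b$ be uniformly distributed in a ball centred at the origin, and let $\varepsilon>0$ be small.*

*i) If $1<s<2$, then $\mathbb E R<\infty$ and $\mathbb E N_\varepsilon\le\log_2\log(1/\varepsilon)+C$.*

*ii) If $s=2$ and $A^TA$ is not diagonal, then $\mathbb E R=\infty$ and*
$$c\log(1/\varepsilon)\le\mathbb E N_\varepsilon\le C\log(1/\varepsilon).$$

*The constants depend on the fixed data, the radius and $s$, but not on $\varepsilon$.*

*Proof.* The vector $u=A^+b$ has a bounded density with bounded support, and this density is bounded below near the origin. We have $u=x^*-H^{-1}g^*$. For each of the $2^n$ possible active sets, this is an invertible linear relation between $u$ and the vector of margins. Hence $(\mu_1,\mu_2)$ also has a bounded density with bounded support.

For $s<2$, the geometric mean of the two bounds in Theorem 3.1 is
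$$C\mu_1^{-s/2}\mu_2^{-3/4}\sqrt{\log(2+1/\mu_2)},$$
which is integrable. So $\mathbb EK<\infty$, and i) follows from Lemma 3.1.

For $s=2$, Lemma 3.1, Theorem 3.1 and (2.3) give
$$N_\varepsilon\le C\log(2+1/\mu_2)\min\{\mu_1^{-1},\varepsilon^{-1/2}\}+\log_2\log(1/\varepsilon)+C.$$
Integration gives the upper bound in ii).

For the lower bound, choose a column $j$ that is not orthogonal to all the others, and let $w$ be minus the $j$-th coordinate vector. Let $U$ be a small, relatively open set of vectors $x^\dagger$ near the origin, with $x_j^\dagger=0$ and all other entries positive. For a small $\delta_0$,
$$\mathbb EN_\varepsilon\ge c\int_U\int_0^{\delta_0}N_\varepsilon(x^\dagger+\delta w)\,d\delta\,dx^\dagger,$$
and likewise for $R$. Fix $x^\dagger\in U$ and let $\mathcal E$ be the set in Theorem 4.1 ii). The inner integral for $R$ is infinite. With constants depending on $x^\dagger$, the inner integral for $N_\varepsilon$ is at least
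$$c\int_{\mathcal E\cap(C\varepsilon^{1/3},\,\delta_0)}\frac{d\delta}\delta=\Big(\frac c3+o(1)\Big)\log(1/\varepsilon).$$
Fatou's lemma gives $\liminf_{\varepsilon\downarrow0}\mathbb EN_\varepsilon/\log(1/\varepsilon)>0$. □

Lowering $s$ thus restores the doubly logarithmic average cost, at the price of a lower guaranteed order at degenerate solutions. One can have both by borrowing, for the Cauchy step only, the scaling of Hager, Mair and Zhang [8].

PROPOSITION 5.1. *In Step 2 of the algorithm, replace $d_i$ by $x_i/(x_i+\max\{g_i,0\})$. The resulting method converges with q-order $s$ for every $b$. It satisfies $R\le C\log(2+1/\mu_1)$ when $\mu_1>0$, and the conclusion of Theorem 5.1 i) holds for all $s\in(1,2]$.*

*Proof.* Now $d_i\le1/(1+\Theta_i)$, so $\tau_1\ge c$, and the other value of $\tau$ is at least $\theta$. Lemma 2.1 therefore remains valid. Since $d_ig_i^2\ge\chi_i/2$, the first claim of Lemma 2.2 gives $G_{k+1}\le(1-c)G_k$. Lemmas 2.3 and 3.1 do not depend on the direction of $p^C$. Hence $R\le K\le C\log(2+1/\mu_1)$, which has finite expectation, and Lemma 3.1 bounds $\mathbb EN_\varepsilon$.

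For any $b$, the estimate $\|x+p^N-x^*\|=O(\|x-x^*\|^s)$ holds for $x>0$ near $x^*$, with a constant depending on $b$; see [9] and [2, Lemma 3.1]. By Lemma 2.3 the Newton step is eventually accepted, and $1-\alpha=O(\|x-x^*\|)$ gives the order $s$. □
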